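\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sort}{\mathit{sort}}

\begin{document}

\title{Parallel Matching by Counting Downhill Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Birn, Osipov, Sanders, Schulz and Sitchinava proved that the local max
algorithm, with fresh random edge weights in every iteration, is expected to
remove at least half of the remaining edges per iteration. Given adjacency
arrays, it finds a maximal matching on a CREW PRAM in $\Oh{\log^2 n}$ expected
time with linear expected work. We give a simpler proof of this theorem. The
halving comes from shuffling the weights at a single node, and an iteration
reduces to two ordinary prefix computations. The same shuffle shows that the
expected work stays linear if the random weights are drawn only once.
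\end{abstract}

\section{Introduction}

Let $G$ be a simple graph with $n$ nodes and $m\ge1$ edges. A matching is a set
of pairwise disjoint edges, and it is maximal if every edge of $G$ meets it.
A sequential scan finds a maximal matching in linear time. On a parallel machine
the aim is to keep the work linear and make the time polylogarithmic.

The \emph{local max} algorithm proceeds in iterations. An edge is \emph{locally
maximal} if it is heavier than every other edge that it meets. An iteration
moves all such edges into the matching $M$ and deletes the edges that meet them.
When no edge is left, $M$ is maximal. In this paper the weights are always
independent and uniform in $(0,1)$, and drawing or comparing them takes unit
time. Except in Section~\ref{s:fixed}, they are drawn afresh in every iteration.

The algorithm goes back to Preis~\cite{Preis} and Hoepman~\cite{Hoepman}. Manne
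and Bisseling~\cite{MB} bound its number of iterations by viewing it as Luby's
algorithm~\cite{Luby} on the line graph. The short analysis of Luby's algorithm
by M\'etivier et al.~\cite{Metivier} (see also~\cite{Shun}) then halves the
number of \emph{pairs} of adjacent edges, which is not what a linear work bound
needs. Birn et al.~\cite{Birn} show that the number of edges is halved, and they
give a work-optimal CREW implementation. Theirs is the simplest proof of the
theorem that we know of. A recent extension to hypergraphs~\cite{Hyper} returns
to the line graph. Linear work is also attained by the earlier randomized
algorithm of Israeli and Itai~\cite{II}, whose analysis gives a much smaller
fraction of removed edges, and by more involved deterministic
algorithms~\cite{Han,GJ}.

If the weights are drawn only once, local max is the parallel random greedy
algorithm. Blelloch, Fineman and Shun~\cite{BFS} show that it needs
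$\Oh{\log^2 n}$ iterations with high probability, and Fischer and
Noever~\cite{FN} improve this to $\Oh{\log n}$. The linear work implementation
in~\cite{BFS} uses sorted adjacency lists and lazy deletion, so that an
iteration need not visit all remaining edges.

{\bf Our contributions.} Let $m_t$ be the number of edges left after $t$
iterations, and let $T$ be the number of iterations. Section~\ref{s:parallel}
proves the main result of~\cite{Birn}, with the same constant $1/2$.

\begin{theorem}[Birn et al.]\label{thm:main}
Let local max use fresh random weights in every iteration.
\begin{enumerate}
\item[(a)] For all $t\ge0$ we have $\E[m_{t+1}\mid m_t]\le m_t/2$.
\item[(b)] We have $\E\sum_{t\ge0}m_t\le2m$, and $T=\Oh{\log n}$ in expectation
and with high probability.
\item[(c)] Given adjacency arrays with numbered edges, local max runs on a CREW
PRAM with $\Oh{n+m}$ expected work. Its time is $\Oh{\log^2n}$ in expectation
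and with high probability.
\end{enumerate}
\end{theorem}

For (a), Birn et al.\ compute the probability that an edge is matched from the
degrees of its two ends. They weigh it against the marks that the edge places on
other edges, and then correct for edges marked twice. We estimate the same
quantity, the total degree of the matched nodes, one node at a time. The degrees
of its neighbors play no role and nothing is counted twice. The factor $1/2$
appears because every edge is downhill in at least one of its two directions.
Both proofs fill one paragraph, so the gain here is in the reasoning and not in
the length. Part (b) is a standard summation, which replaces the argument with
good and bad rounds sketched in~\cite{Birn}.

Most of the saving in length is in (c). The proof in~\cite{Birn} uses a lemma
for linking the two copies of an edge, a lemma on segmented prefix operations,
and a six-step phase that compacts two arrays and repairs the pointers between
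them. We need neither lemma and repair no pointers. An iteration is one prefix
maximum and one prefix sum over a single array.

Our argument for (a) also carries over to fixed weights, where the remaining
edges are no longer in uniformly random order. Birn et al.\ ask whether the
redrawing can be omitted. Section~\ref{s:fixed} shows that
$\E\sum_t m_t\le2m$ holds without it. We have not found this bound in the
literature. It is not used for Theorem~\ref{thm:main}.

Several ingredients are borrowed. Orienting edges, there by degree, is classical
in this area~\cite{II}, and opposite arcs are paired in~\cite{Metivier}.
Candidate pointers appear in~\cite{Hoepman,MB} and in the sequential algorithm
of~\cite{Birn}. Replacing a segmented maximum by an ordinary one, with the
segment number as leading key, is a known device~\cite{Scans}.

\section{Parallel Local Max}\label{s:parallel}

We view an edge $\{u,v\}$ as two \emph{arcs} of the same weight: the arc $(u,v)$
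of $u$ and the arc $(v,u)$ of $v$. They are removed together. The following
lemma is part (a).

\begin{lemma}\label{lem:half}
On any graph, an iteration with fresh random weights is expected to remove at
least half of the arcs.
\end{lemma}

\begin{proof}
Let the \emph{height} $h(u)$ be the largest weight at $u$, and call $(u,v)$
\emph{downhill} if $h(u)\ge h(v)$. At least half of all arcs are downhill, and a
node is matched exactly when its heaviest arc is downhill.

Fix a node $u$ with $d\ge1$ arcs, and reveal all weights up to a shuffle of the
$d$ weights at $u$. This determines $h(u)$ and the edges heavier than $h(u)$.
Hence it determines which arcs of $u$ are downhill, say $k$ of them. Each of the
$d$ arcs is still equally likely to be the heaviest, so with probability $k/d$
the node is matched and loses all $d$ arcs. In expectation, then, $u$ loses at
least as many arcs as it has downhill arcs. Sum over $u$.\footnote{Weights of
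$\Oh{\log n}$ bits suffice. Draw them from $\{1,\dots,m^3\}$ and break ties by
edge number. With $\mu\ge1$ edges left, there is no tie with probability at
least $1-1/(2\mu)$, and in that case the order is uniform. Both arcs of the
heaviest edge are downhill, so the expected number of removed arcs is at least
$(\mu+1)(1-1/(2\mu))\ge\mu$.}\qed
\end{proof}

By induction, $\E m_t\le m2^{-t}$, and these bounds sum to $2m$. Moreover,
$\Pr[T>t]=\Pr[m_t\ge1]\le m2^{-t}$, so that
\[
 \E T\le\sum_{t\ge0}\min\{1,m2^{-t}\}\le\lceil\log_2m\rceil+2 .
\]
Since $m\le n^2$, this proves (b).

It remains to carry out an iteration, which has three steps.
\begin{enumerate}
\item \emph{Draw.} Give each remaining edge $e$ a fresh weight $W[e]$.
\item \emph{Point.} For each node $u$ that still has an edge, let $C[u]$ be the
other end of its heaviest edge.
\item \emph{Filter.} Such a node $u$ is matched exactly when $C[C[u]]=u$. Add
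these pairs to $M$, and keep only the edges with no matched end.
\end{enumerate}
Part (c) is proved in Section~\ref{s:crew}. For completeness, we first recover
the bounds of~\cite{Birn} for the other models, from (b) and general-purpose
tools.

{\bf Sequential Model.} Each step takes a constant number of passes over the
remaining edges. The expected time is $\Oh{n+m}$.

{\bf CRCW PRAM Model.} Suppose that concurrent writes are combined by maximum.
In Step~2, each arc $(u,v)$ of a remaining edge $e$ clears a cell of $u$ and
then writes $(W[e],v)$ to it. If removed edges are merely flagged, $m$
processors perform an iteration in constant time. To get $\Oh{\log n}$ expected
time with linear expected work, pack the remaining edges after each of the first
$\lceil\log_2\log_2n\rceil$ iterations. Packing is a prefix sum of bits, which
takes $\Oh{\log n/\log\log n}$ time and linear work in this model~\cite{CV}.
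The array then has expected length at most $m/\log_2n$. Whatever it contains, it
is scanned $\Oh{\log n}$ more times in expectation.

{\bf MapReduce Model.} With memory $S$ per machine, one step of a combining CRCW
PRAM with $\Oh{N}$ processors and cells can be simulated in $\Oh{\log_SN}$
rounds with $\Oh{N\log_SN}$ communication~\cite{GSZ}. Ignoring isolated nodes,
an iteration therefore takes $\Oh{\log_Sn}$ rounds and $\Oh{m\log_Sn}$
communication.

{\bf External Memory Models.} Store the weights with the arcs. Sorting the arcs
by node and scanning them gives the choice of each node. Sorting the choices by
edge reveals the edges chosen twice, and a constant number of further sorts and
scans removes the edges that meet them. This costs $\Oh{\sort(m_t)}$ I/Os, where
$\sort(x)=\frac xB\max\{1,\log_{S/B}\frac xB\}$ for memory size $S$ and block
size $B\le m$. Once the data fit in memory, all further iterations together cost
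one scan. As $\sort(x)/x$ is nondecreasing, (b) gives $\Oh{\sort(m)}$ expected
I/Os. With a tall cache, $S=\Omega(B^2)$, sorting has the same cost in the
cache-oblivious model~\cite{FLPR}, so the bound holds there too.

\subsection{Work-optimal CREW solution with two prefix computations}
\label{s:crew}

We use one standard fact. For an associative constant-time operation, all
prefixes of $N$ items can be computed on a CREW PRAM in $\Oh{\log N}$ time with
$\Oh{N}$ work~\cite{JaJa}.

As in~\cite{Birn}, the input is an array $A$ of the arcs $(u,v)$, sorted by $u$,
in which each arc knows the number $e$ of its edge.\footnote{If $u$ is given
only through offsets into $A$, each non-isolated node writes its number at its
first arc, and one prefix maximum fills in the rest.} Only $A$ will shrink. The
tables $W$ and $C$ stay in place, and so does a bit vector for $M$.
\begin{enumerate}
\item \emph{Draw.} Each arc $(u,v)$ with $u<v$ writes a fresh weight to $W[e]$.
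\item \emph{Point.} Compute the lexicographic prefix maxima of the triples
$(u,W[e],v)$ along $A$. Since $A$ is sorted by $u$, the last arc of $u$ receives
the triple of the heaviest arc of $u$. It writes the third entry to $C[u]$.
\item \emph{Filter.} Each arc $(u,v)$ reads from $C$ whether $u$ and $v$ are
matched. If they are matched to each other and $u<v$, it sets the bit of $e$ in
$M$. A prefix sum numbers the arcs with no matched end, and they move to these
positions in the new $A$.
\end{enumerate}
The array stays sorted and contains either both arcs of an edge or neither.
Hence every entry of $C$ that is read was written in the same iteration. No cell
has two simultaneous writers. An iteration thus takes $\Oh{\log n}$ time and
$\Oh{|A|}$ work, where $|A|=2m_t$ after $t$ iterations. Including
initialization, the time is $\Oh{T\log n}$ and the work is $\Oh{n+\sum_tm_t}$.
So (c) follows from (b), and Theorem~\ref{thm:main} is proved.\qed

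\section{Local Max with Fixed Weights}\label{s:fixed}

Now let the weights be drawn only once. Since only their order matters, we take
them to be a uniformly random permutation of $1,\dots,m$.

\begin{theorem}\label{thm:fixed}
If local max uses one uniformly random order of the edges throughout, then
$\E\sum_{t\ge0}m_t\le2m$.
\end{theorem}

For the analysis, let matched edges stay in the graph as isolated edges. They do
not count as deleted, and $m_t$ does not include them. Whether a present edge is
locally maximal depends only on the heavier edges present, and an edge is
deleted only by a heavier, locally maximal edge. Induction on the iterations
gives:
\begin{itemize}
\item[$(*)$] For every $\theta$, the edges heavier than $\theta$ are matched and
deleted at the same times as in a run on these edges alone.
\end{itemize}
Properties of this kind, combined with exchanges of ranks, are familiar from the
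study of the query complexity of random greedy algorithms~\cite{YYI,Behnezhad}.

\begin{proof}[of Theorem~\ref{thm:fixed}]
Fix $t\ge0$. Call a node \emph{old} if it is matched in the first $t$
iterations, and \emph{new} if it is matched in iteration $t+1$. We show that
\begin{equation}\label{eq:goal}
 \E m_t\le\E\sum_{u\text{ new}}\deg_G(u).
\end{equation}
A node is new for at most one $t$, so summing over $t$ proves the theorem.

Let $H$ be the graph after $t$ iterations. It consists of the $m_t$ remaining
edges and the matching $M_t$ found so far. Let $h(u)$ be the largest weight at
$u$ in $H$, or $0$ if there is none. An arc $(u,v)$ of the \emph{input} graph is
\emph{downhill} if $h(u)\ge h(v)$. It is \emph{open} if it is downhill or $v$ is
not old. A node is old or new exactly when it has an arc in $H$ and the heaviest
such arc is downhill.

\emph{Shuffling.} Fix a node $u$ and a weight assignment with $\theta=h(u)>0$.
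No edge of $M_t$ heavier than $\theta$ meets an open arc $(u,v)$. At $u$ such an
edge would contradict $h(u)=\theta$, and at $v$ it would make $v$ old and higher
than $u$. Consequently, open arcs of $u$ have weight at most $\theta$, since a
heavier one could not have been deleted and would lie in $H$. The arc $(u,v)$ of
weight $\theta$ is open, because it lies in $H$, so that $h(v)=\theta$ if $v$ is
old.

Now permute the weights among the edges of the open arcs of $u$. The edges
heavier than $\theta$ keep their weights and, by $(*)$, their fate. So the same
nodes are higher than $\theta$ as before, and the same ones among them are old.
The edge that receives weight $\theta$ meets no heavier edge of $M_t$, so it
lies in the new $H$. Thus $h(u)$ is still $\theta$, and $u$ has the same open
arcs and the same downhill arcs.

These permutations therefore partition the assignments with $h(u)>0$ into
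classes. Within a class, $u$ has a fixed set of $a$ open arcs, which includes
its $k$ downhill arcs, and its heaviest arc in $H$ is uniform among the $a$. So
$u$ is old or new with probability $k/a$. If $h(u)=0$, then $u$ is neither old
nor new, and it has no downhill arc, as all its neighbors are old. Let
$X_{\rm old}$ and $X_{\rm new}$ count the open arcs of old and of new nodes, and
let $D$ count all downhill arcs. Summing over $u$ gives
\begin{equation}\label{eq:shuffle}
 \E X_{\rm old}+\E X_{\rm new}=\E D .
\end{equation}

\emph{Counting.} Compare $D$ with $X_{\rm old}$ edge by edge.
\begin{itemize}
\item An edge of $M_t$ contributes two to each.
\item A deleted edge contributes at least one to $D$ and at most one to
$X_{\rm old}$. Indeed, if both ends are old, then their heights differ, and the
arc from the lower end is not open.
\item Each of the $m_t$ remaining edges contributes at least one to $D$ and
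nothing to $X_{\rm old}$.
\end{itemize}
Hence $D-X_{\rm old}\ge m_t$, and \eqref{eq:shuffle} gives
$\E X_{\rm new}\ge\E m_t$. This implies \eqref{eq:goal}.\qed
\end{proof}

With one uniformly random order, local max stops after $\Oh{\log n}$ iterations
with high probability~\cite[Corollary~3.1]{FN}. So the implementation of
Section~\ref{s:crew}, with Step~1 executed only once, still has $\Oh{n+m}$
expected work and takes $\Oh{\log^2n}$ time with high probability.

\section{Conclusions}

With fresh random weights, local max is efficient because a node is matched when
it points downhill, it points in a uniformly random direction, and at least half
of all directions are downhill. Two prefix computations turn this into a
work-optimal CREW algorithm. Restricting the shuffle to open arcs gives the same
bound on the expected work for a single random order.

Two questions remain. For a single order we rely on~\cite{FN} to bound the
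number of iterations. Can the shuffle give that bound too? Also,
Lemma~\ref{lem:half} ignores the arcs that lead from unmatched to matched nodes.
Does counting them raise the constant $1/2$?

\end{document}
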